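\documentclass[12pt]{article}
\usepackage{times}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}

\title{\textbf{Bayesian Constraint Relaxation by Averaging over Balls}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An equality constraint in a Bayesian model can be softened by an exponential kernel of scale $\lambda$. The main theorem of Duan, Young, Nishimura and Dunson asserts that (a) under a continuity condition, relaxed posterior expectations converge to the constrained ones; and (b) under a differentiability condition, the error with $s$ constraints is $O(\lambda/|\log\lambda|^s)$. We write the relaxed expectation as a ratio of averages over a ball of random radius. One application of dominated convergence then proves (a) in full, and gives the error $o(\lambda)$ under the hypothesis of (b). Assertion (b) is false as stated: a Gaussian example shows that $o(\lambda)$ is the best possible conclusion, for every $s$. The logarithmic rate does hold, by the same proof, when the Taylor remainders have the matching order.
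\end{abstract}

\section{Introduction}

Statistical parameters are often required to solve a system of equations, as when a vector has unit length or a matrix has orthonormal columns. The posterior then lives on a set of zero volume, which is awkward for both modeling and sampling. \citet{duan} avoid this difficulty by multiplying an unconstrained posterior by a kernel that decays, at scale $\lambda$, as the equations are violated. Their main result, Theorem 3, says that the constrained expectations are recovered as $\lambda\to0$, and gives a rate. Our references are to the arXiv version of their article; we have not compared the journal text.

Their proof cuts the integrals at a radius of order $\lambda|\log\lambda|$, expands the normalizing constant, and then treats the numerator through regular conditional probabilities. It is natural to look for an argument without these steps. There is also a question of correctness, since the expansion of the normalizing constant contains an error that carries over to the rate.

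Limits of this kind have been studied in several fields. \citet{hwang} treats Gibbs measures concentrating on manifolds, and \citet{debortoli} obtain an $O(\lambda)$ bound for smooth constraints and Lipschitz test functions. The shortest earlier route known to us views the rescaled kernel as an approximate identity, as in \citet[Theorem 1A]{parzen}. One splits the integral, uses continuity on the near part, and estimates the tail separately. \citet{xu} and \citet{cottom} use rescaling in this way to prove weak convergence for Gaussian kernels. Closest to our argument is the analysis of approximate Bayesian computation by \citet{barber}. For a uniform kernel, they write the expectation as a ratio of ball averages and cancel the linear Taylor term by symmetry, obtaining a quadratic bias under three derivatives.

Our contribution is a proof with no cutoff radius, no tail integral and no separate treatment of the normalizing constant, in which the limit and the rate come from the same line. We combine the ball averages of \citet{barber} with the fact that the exponential kernel is a gamma mixture of uniform kernels; see \citet[Remark 4.2]{hardt}, and \citet{mallick} for one dimension. Passing from averages to exponential means is itself classical, being the device behind the Abelian theorem for Laplace transforms \citep[Chapter V]{widder}. We prove the convergence assertion at full strength. We do not prove the rate assertion as stated, because it is false. We give a counterexample, the optimal rate under the stated hypothesis, and a hypothesis under which the stated rate holds.

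\section{Constraint Relaxation and Ball Averages}

\subsection{Notation and Framework}

Let $1\le s<r$, let $\nu:\R^r\to\R^s$ be Lipschitz, and let $\mc D=\nu^{-1}(0)$ be the constrained space. We write $\|\cdot\|$ for the $1$-norm on $\R^s$, and $f(\theta)=\mc L(\theta;Y)\pi_{\mc R}(\theta)$ for the product of the likelihood and the unconstrained prior. A parameter space $\mc R$ smaller than $\R^r$ is covered by extending $\nu$ to a Lipschitz map and setting $f=0$ outside $\mc R$. The relaxed posterior expectation of $g$ is
\begin{equation}\label{eq:relaxed}
E_{\tilde\Pi}[g(\theta)]=\frac1{m_\lambda}\int g(\theta)f(\theta)e^{-\|\nu(\theta)\|/\lambda}\,d\theta,
\qquad
m_\lambda=\int f(\theta)e^{-\|\nu(\theta)\|/\lambda}\,d\theta .
\end{equation}
Here $f$ and $g$ are Borel functions, with $f$ and $gf$ integrable. Integrability of $f$ is used tacitly by \citet{duan}; a remark in the appendix removes it.

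The Jacobian $J=\{\det(D\nu\,D\nu^T)\}^{1/2}$ is assumed positive almost everywhere on $\{f>0\}$, and $f/J$ is read as zero where $f=0$. With $\bar{\mc H}^{r-s}$ denoting normalized Hausdorff measure, put
\[
m(x)=\int_{\nu^{-1}(x)}\frac{f}{J}\,d\bar{\mc H}^{r-s},
\qquad
G(x)=\int_{\nu^{-1}(x)}\frac{gf}{J}\,d\bar{\mc H}^{r-s}.
\]
The sharply constrained posterior has density $f/\{m(0)J\}$ on $\mc D$ with respect to $\bar{\mc H}^{r-s}$. Its definition requires $0<m(0)<\infty$, which we assume as \citet{duan} do. Thus $E[g(\theta)\mid\theta\in\mc D]=G(0)/m(0)$, and the error due to relaxation is
\[
\Delta_\lambda=E_{\tilde\Pi}[g(\theta)]-\frac{G(0)}{m(0)}.
\]

\subsection{Constructing the Ball Averages}

The ball $\{x:\|x\|\le d\}$ has volume $(2d)^s/s!$, so the average of a function $h$ over it is
\[
\bar h(d)=\frac{s!}{(2d)^s}\int_{\|x\|\le d}h(x)\,dx .
\]
Let $T$ have the gamma density $t^se^{-t}/s!$ on $(0,\infty)$. The first step of our proof is the exact identity
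\begin{equation}\label{eq:ratio}
E_{\tilde\Pi}[g(\theta)]=\frac{E[\bar G(\lambda T)]}{E[\bar m(\lambda T)]}.
\end{equation}

Averaging helps in two ways. First, $m$ and $G$ may be unbounded away from the origin, which is why the usual argument splits the integral, but their ball averages are bounded there. Second, a linear function averages to zero, so no error of first order appears.

\section{Theory}

We use one result from geometric measure theory. It involves no limit in $\lambda$, and serves only to connect the surface integrals defining $m$ and $G$ with the volume integrals in \eqref{eq:relaxed}.

\begin{theorem}\label{thm:coarea}
Co-area formula \citep[Theorem 3.2.12]{federer}. For a Lipschitz map $\nu:\R^r\to\R^s$ with $s<r$ and a Borel function $\varphi\ge0$,
\[
\int_{\R^r}\varphi J\,d\theta=\int_{\R^s}\bigg(\int_{\nu^{-1}(x)}\varphi\,d\bar{\mc H}^{r-s}\bigg)dx .
\]
\end{theorem}

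Take $\varphi=f\,\psi(\nu)/J$ and $\varphi=g^{\pm}f\,\psi(\nu)/J$, where $g^\pm$ are the positive and negative parts of $g$. The choice $\psi=1$ shows that $m$ and $G$ are integrable. The choice $\psi(x)=e^{-\|x\|/\lambda}$ gives
\begin{equation}\label{eq:reduced}
m_\lambda=\int m(x)e^{-\|x\|/\lambda}\,dx,
\qquad
E_{\tilde\Pi}[g(\theta)]=\frac1{m_\lambda}\int G(x)e^{-\|x\|/\lambda}\,dx .
\end{equation}
No smoothness or transversality of the level sets is needed for the main result.

\begin{theorem}\label{thm:main}
In the setting of Section 2.1, the following hold as $\lambda\to0^+$.
\begin{enumerate}
\item[(i)] If $m$ and $G$ are continuous at $0$, then $\Delta_\lambda\to0$.
\item[(ii)] If $m$ and $G$ are differentiable at $0$, then $\Delta_\lambda=o(\lambda)$.
\item[(iii)] If, moreover, both $h=m$ and $h=G$ satisfy
\begin{equation}\label{eq:remainder}
h(x)=h(0)+\nabla h(0)^Tx+O\bigg(\frac{\|x\|}{\big|\log\|x\|\big|^s}\bigg)\quad\text{as }x\to0,
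\end{equation}
then $\Delta_\lambda=O(\lambda/|\log\lambda|^s)$.
\end{enumerate}
\end{theorem}

The proof is in the appendix. Part (i) is the convergence assertion of \citet{duan}, with continuity required only at the origin. Their rate assertion has the hypothesis of (ii) and the conclusion of (iii). The missing condition \eqref{eq:remainder} is mild. It holds whenever the remainder is $O(\|x\|^{1+\alpha})$ for some $\alpha>0$, and so whenever $m$ and $G$ are twice differentiable at $0$ or have H\"older continuous gradients near $0$. Section 4 shows that it cannot be dropped.

The logarithm enters the original proof as follows. On the ball of radius $(s+1)\lambda|\log\lambda|$, the kernel is replaced by $1+O(\lambda^s)$, although it falls to $\lambda^{s+1}$ at the boundary. This assigns $m_\lambda$ the order $|\lambda\log\lambda|^s$, and the claimed rate is the resulting order of $\lambda^{s+1}/m_\lambda$. In fact $m_\lambda\sim(2\lambda)^sm(0)$, by \eqref{eq:mixture} and \eqref{eq:limit} below.

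\section{Gaussian Distribution with a Linear Constraint}

Let $f$ be the standard Gaussian density on $\R^r$ and let $\nu(\theta)=(\theta_1,\dots,\theta_s)^T$, so that $J=1$ and $\mc D$ is a linear subspace. For $s=r-1$, this is the line constraint in Table 1 of \citet{duan}. Consider
\[
g(\theta)=|\theta_1|\,w(|\theta_1|),
\]
where $w:[0,\infty)\to[0,1]$ is continuous and nondecreasing, with $w(0)=0$. Then $gf$ is integrable, $m$ is the standard Gaussian density on $\R^s$, and $G(x)=|x_1|w(|x_1|)m(x)$. Both $m$ and $G$ are continuous everywhere. Both are differentiable at $0$, since $G(x)=o(\|x\|)$. The hypotheses of their Theorem 3 therefore hold.

\begin{theorem}\label{thm:sharp}
In this model, $\Delta_\lambda\ge\lambda w(\lambda)/3$ for all small $\lambda$. In particular:
\begin{enumerate}
\item[(i)] if $w(t)=\{\log(e+1/t)\}^{-1/2}$, then $\Delta_\lambda$ is not $O(\lambda/|\log\lambda|^s)$;
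\item[(ii)] for every positive function $\rho$ on $(0,1]$ with $\rho(\lambda)=o(\lambda)$, there is a $w$ for which $\Delta_\lambda/\rho(\lambda)\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under the relaxed posterior, $\theta_1/\lambda$ has density proportional to $\exp(-|u|-\lambda^2u^2/2)$. By dominated convergence, $P(|\theta_1|\ge\lambda)\to e^{-1}>1/3$. Since $G(0)=0$, $g\ge0$ and $w$ is nondecreasing,
\[
\Delta_\lambda=E_{\tilde\Pi}[g(\theta)]\ge\lambda w(\lambda)P(|\theta_1|\ge\lambda)\ge\lambda w(\lambda)/3
\]
for small $\lambda$. In (i), $w(\lambda)|\log\lambda|^s\to\infty$ because $s\ge1$.

For (ii), let $a_n=\min[1,\sup_{0<t\le2^{-n}}\{\rho(t)/t\}^{1/2}]$ for $n\ge0$, a nonincreasing sequence with limit zero. Set $w(2^{-n-1})=a_n$, interpolate linearly, and keep $w$ constant on $[1/2,\infty)$. For large $n$ and $2^{-n-1}\le\lambda\le2^{-n}$, we have $w(\lambda)\ge a_n\ge\{\rho(\lambda)/\lambda\}^{1/2}$. Hence $\Delta_\lambda/\rho(\lambda)\ge\{\lambda/\rho(\lambda)\}^{1/2}/3\to\infty$.
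\end{proof}

Thus no proof can improve on Theorem \ref{thm:main}(ii) under the original hypotheses. Within this family, \eqref{eq:remainder} is also necessary for the logarithmic rate: that rate forces $w(t)=O(|\log t|^{-s})$, which gives \eqref{eq:remainder}.

\appendix
\section{Proof of Main Theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $h$ be either of the integrable functions $m$ and $G$. Since $e^{-\|x\|/\lambda}=\int_{\|x\|/\lambda}^\infty e^{-t}\,dt$, Fubini's theorem gives
\begin{equation}\label{eq:mixture}
\int h(x)e^{-\|x\|/\lambda}\,dx
=\int_0^\infty e^{-t}\int_{\|x\|\le\lambda t}h(x)\,dx\,dt
=(2\lambda)^sE[\bar h(\lambda T)].
\end{equation}
With \eqref{eq:reduced}, this proves \eqref{eq:ratio}.

Take $k=0$ for (i) and $k=1$ otherwise, and write
\[
\bar h(d)=h(0)+d^k\varepsilon(d).
\]
Then $\varepsilon(d)\to0$ as $d\to0$. For $k=0$ this follows from continuity, and for $k=1$ from differentiability, because $\nabla h(0)^Tx$ averages to zero over the ball. Since also $|\bar h(d)|\le s!\,(2d)^{-s}\int|h|$, the function $\varepsilon$ is bounded on $(0,\infty)$. By dominated convergence,
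\begin{equation}\label{eq:limit}
E[\bar h(\lambda T)]-h(0)=\lambda^kE[T^k\varepsilon(\lambda T)]=o(\lambda^k).
\end{equation}
As $m(0)>0$, substituting in \eqref{eq:ratio} gives $\Delta_\lambda=o(\lambda^k)$. This proves (i) and (ii).

For (iii), put $\ell(d)=\log(e+1/d)\ge1$. Since $t/|\log t|^s$ increases on $(0,1)$, averaging \eqref{eq:remainder} gives $\varepsilon(d)=O(|\log d|^{-s})$ as $d\to0$. As $\varepsilon$ is bounded, there is a constant $K$ with $|\varepsilon(d)|\le K\ell(d)^{-s}$ for all $d>0$. Moreover $\ell(\lambda)\le\ell(\lambda t)+\log(1+t)\le(1+t)\ell(\lambda t)$ for $t>0$. The middle term of \eqref{eq:limit} is therefore at most
\[
K\lambda\,\ell(\lambda)^{-s}E[T(1+T)^s]=O(\lambda/|\log\lambda|^s)
\]
in absolute value, and substituting in \eqref{eq:ratio} proves (iii).
\end{proof}

\noindent\emph{Remark.} Integrability of $f$ can be replaced by $m_{\lambda_0}<\infty$ for some $\lambda_0>0$, without which no relaxed posterior exists. Only the case $h=m$ is affected. Equation \eqref{eq:mixture} holds by Tonelli's theorem, and $\bar m(d)\le s!\,(2d)^{-s}e^{d/\lambda_0}m_{\lambda_0}$, so both bounds on $\varepsilon(d)$ acquire a factor $e^{d/\lambda_0}$. For $\lambda\le\lambda_0/2$, this multiplies the dominating variables $T^k$ and $T(1+T)^s$ by at most $e^{T/2}$, and their expectations remain finite.

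\end{document}
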